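# Identification of the Dirichlet Concentration under an Arbitrary Number of Latent Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must documents be for latent Dirichlet allocation (LDA) to be identifiable? For linearly dependent topics, the guarantees for short documents assume a known Dirichlet concentration. Without that assumption, the available guarantee is $2K$ words for $K$ topics. In this paper, we view LDA as a linear non-Gaussian model whose total mass has been divided out. We restore the mass using a trial concentration and arrange the resulting joint cumulants in a block Hankel matrix. We prove that the true concentration is the smallest positive root of its determinant. Hence, for any $K$ topics of affine dimension $d$, the concentration is identified by $2\lceil K/d\rceil$ words. This determines the exact worst-case length for identifying the whole model, which is $2(K-d)+1$ for every $d\ge2$. For topics in general position, $2\lceil K/d\rceil$ words suffice, and this is optimal to within one word.

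## 1 Introduction

Admixture models describe each group of observations as a random mixture of shared components. The standard example is LDA, which is used in text analysis and population genetics [1, 2]. Its parameters are the topics, their average proportions, and a concentration that controls how the proportions vary between documents. The concentration is hard to separate from the topics, because distant topics with stable proportions can resemble nearby topics with variable proportions.

One line of work takes the concentration as known. The spectral method of Anandkumar et al. [3] then recovers linearly independent topics from three words. Do et al. [4] show that, at a fixed concentration, LDA is identifiable exactly when a corresponding mixture of product distributions is. This gives access to the bounds for such mixtures [5, 6], which fall from $2K-1$ words to about $2K/d$ for topics in general position. However, the correspondence does not compare models with different concentrations.

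A second line of work treats the concentration as unknown. Jiang [7] identifies it from three words when there are at least three topics and they are linearly independent. A recent preprint [8] allows arbitrary topics and obtains minimax rates for documents of at least $2K$ words. (Only part of [8] was available to us, and we claim no priority for the length $2K$.) To our knowledge, the length needed between the two extremes of independent and collinear topics has remained open.

Our approach comes from causal discovery. Chen et al. [9] place joint cumulants in a Hankel matrix that factors through the independent sources. Its rank deficiency, detected by a determinant, reveals causal direction under any number of latent confounders; see also [10]. We apply this factorization to LDA, which has one independent gamma source per topic once the correct total mass is restored. The main work is to show that rank deficiency cannot occur at any smaller trial concentration.

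Two earlier ideas are close to this step. Lindsay [11] identifies the common variance of a Gaussian mixture as the first root of a Hankel determinant. Benaych-Georges, Cuenca and Gorin [12, Section 4.5] obtain a family of probability measures from random matrix compressions, which gives the scalar form of the positivity we need. The block form proved here is what saves the factor $d$.

This paper makes three contributions: 1) we identify the concentration from $2\lceil K/d\rceil$ words, for every configuration of topics; 2) we determine the exact worst-case document length for every $K$ and $d$, and the length under a Kruskal rank condition to within one word; 3) we give a root-$n$ consistent estimator of the concentration that does not fit the topics.

## 2 Preliminaries

### 2.1 Latent Dirichlet Allocation

Let the vocabulary have $V$ words. A *model* is a measure $\mu=\sum_{j=1}^J\alpha_j\delta_{\theta_j}$, where $J\ge2$, $\alpha_j>0$, and the *topics* $\theta_j$ are distinct probability vectors in $\mathbb R^V$. Its *concentration* is $c=\sum_j\alpha_j$. A document is generated by drawing

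$$W\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_J),\qquad P=\sum_jW_j\theta_j,$$

and then drawing $N$ independent words from $P$. Knowing the $N$-word law is equivalent to knowing the moments of $P$ up to order $N$.

Let $\mathcal A$ be the affine hull of the topics. We call $d=\dim\mathcal A$ the *dimension* of the model, so the topic matrix has rank $d+1$. Two words determine $\mathcal A$, since it is $\mathbb EP$ plus the range of $\mathrm{Cov}(P)$.

Throughout, $K\ge J$ is an upper bound on the number of topics. A model is *identifiable from $N$ words* if no other model with at most $K$ topics, of any concentration, has the same $N$-word law.

### 2.2 Cumulants and Their Role in Restoring Independence

For a trial concentration $s>0$, let $Y\sim\mathrm{Gamma}(s,1)$ be independent of $P$. For an affine function $y$ on $\mathcal A$, put $Z_y=Y\,y(P)$. When $y$ is small, $\mathbb Ee^{Z_y}=\mathbb E(1-y(P))^{-s}$.

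**Definition 2.1 (Cumulant functional).** Let $L_s$ be the linear functional on polynomials on $\mathcal A$ with $L_s(1)=s$ and

$$\log\mathbb E\,(1-y(P))^{-s}=\sum_{n\ge1}\frac{L_s(y^n)}{n}.\tag{1}$$

Equivalently, $L_s(y_1\cdots y_n)=\mathrm{Cum}(Z_{y_1},\dots,Z_{y_n})/(n-1)!$ for affine $y_1,\dots,y_n$.

To check consistency, fix an origin in $\mathcal A$. For linear $y$, Eq. (1) defines $L_s$ by polarization. It then holds for affine functions because $1-b-y=(1-b)(1-y/(1-b))$.

We use two properties, writing $(s)_n=s(s+1)\cdots(s+n-1)$.

**(P1) Triangularity.** For a monomial $f$ of degree $n\ge1$ in affine coordinates, expanding Eq. (1) gives
$$L_s(f)=\frac{(s)_n}{(n-1)!}\,\mathbb Ef(P)+R_f,$$
where $R_f$ is a polynomial in $s$ and the moments of the proper divisors of $f$. Thus, for fixed $s$, the $N$-word law and the values of $L_s$ up to degree $N$ determine each other.

**(P2) Independence at the true value.** At $s=c$, the variables $YW_j$ are independent $\mathrm{Gamma}(\alpha_j,1)$ sources. The left side of Eq. (1) is then $-\sum_j\alpha_j\log(1-y(\theta_j))$, so
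$$L_c(f)=\int f\,d\mu .$$

Property (P2) is the Markov–Krein identity [13]. It underlies both the correspondence in [4] and the link between LDA and independent component analysis [14].

## 3 Intuition: Rank Deficiency Locates the Concentration

Consider two topics at $x=\pm t$ on a line, each with weight $c/2$. Three words reveal only $t^2/(c+1)$, so $t$ and $c$ are confounded. Four words determine the matrix $[L_s(x^{i+j})]_{0\le i,j\le2}$, whose determinant is

$$\frac{t^6s^3(s+1)^2(s+2)}{(c+1)^3(c+3)}\,(c-s).$$

It vanishes at $s=c$ because the polynomial $x^2-t^2$ vanishes on both topics. For $K$ topics on a line, such a polynomial has degree $K$, and evaluating its square takes $2K$ words.

In higher dimension, a polynomial of lower degree can do the same job. Take four topics at $(x,y)=(\pm1,0),(0,\pm1)$, each with weight $c/4$. The polynomial $xy$ vanishes on all of them, and

$$L_s(x^2y^2)=\frac{s(s+1)(2cs+3c+3s+3)}{12(c+1)^2(c+2)(c+3)}\,(c-s).$$

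Here four words already exhibit the sign change. We therefore seek a large space of low-degree polynomials whose squares are positive under $L_s$ for every $s<c$. The polynomials that are affine in all coordinates but one have this property.

## 4 Proposed Method

We define the cumulant matrix, use it to identify the concentration and then the topics, and finally give an estimator. All proofs are in the Appendix.

### 4.1 Cumulant Matrix

**Definition 4.1 (Cumulant matrix).** Choose affine coordinates $x,y_2,\dots,y_d$ on $\mathcal A$. For $k\ge1$, let $\mathcal Q_k$ be the span of the $dk+1$ monomials

$$x^i\quad(0\le i\le k),\qquad y_ax^i\quad(2\le a\le d,\ 0\le i\le k-1).$$

The cumulant matrix is $CM^{(k)}(s)=[L_s(pq)]$, where $p$ and $q$ range over these monomials.

Its entries are polynomials in $s$ determined by the $2k$-word law. For $d=1$, it is a constant multiple of the matrix of Chen et al. [9] for the pair $(Y,Z_x)$. By (P2), it has their factorization at the true concentration:

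$$CM^{(k)}(c)=\Phi\,\mathrm{diag}(\alpha_1,\dots,\alpha_J)\,\Phi^{\mathsf T},\qquad\Phi_{pj}=p(\theta_j).\tag{2}$$

### 4.2 Identification of the Concentration

**Theorem 4.2.** *Assume that $x$ takes distinct values on the $J$ topics and that $dk\ge J$. Then, 1) $CM^{(k)}(s)$ is positive definite for $s>0$ if and only if $s<c$; 2) $c$ is the smallest positive root of $\det CM^{(k)}(s)$.*

Almost every choice of $x$ satisfies the assumption, so it places no restriction on the model. The number of topics need not be known, since every $k\ge J/d$ gives the same root.

**Corollary 4.3.** *Let $\mu$ and $\mu'$ have at most $K$ topics, let $\mu$ have dimension $d$, and let $N\ge2\lceil K/d\rceil$. Their $N$-word laws agree if and only if $\int f\,d\mu=\int f\,d\mu'$ for every polynomial $f$ of degree at most $N$. In that case their concentrations are equal.*

Corollary 4.3 shows that, from this length on, identifiability with a known concentration implies identifiability with an unknown one.

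### 4.3 Identification of the Topics

**Theorem 4.4.** *Let $2\le\kappa\le\min(K,V)$ and $N_\kappa=2\lceil K/(\kappa-1)\rceil$. Consider models with $K$ topics, any $\kappa$ of which are linearly independent. Then, 1) every such model is identifiable from $N_\kappa$ words; 2) some such model is not identifiable from $N_\kappa-2$ words.*

For topics in general position in $\mathcal A$, we have $\kappa=d+1$ and $N_\kappa=2\lceil K/d\rceil$. When only the dimension is prescribed, the length can be determined exactly.

**Theorem 4.5.** *Let $1\le d<\min(K,V)$. The least $N$ for which every model of dimension $d$ with at most $K$ topics is identifiable from $N$ words is*

$$N^*(K,d)=\begin{cases}2K,&d=1,\\[2pt] 2(K-d)+1,&d\ge2.\end{cases}$$

The proof also shows that the threshold with a known concentration is $2(K-d)+1$ for every $d$. In the worst case, therefore, an unknown concentration costs one word in dimension one and nothing in any higher dimension. The endpoints $d=K-1\ge2$ and $d=1$ recover the lengths in [7] and [8].

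### 4.4 Learning Algorithm

A word score $u:\{1,\dots,V\}\to\mathbb R$ defines the affine function $\theta\mapsto\sum_vu(v)\theta_v$. A moment of such functions of $P$ is the expected product of the scores at distinct positions of a document. This leads to the following procedure.

> **Algorithm 1: Estimation of the concentration**
>
> **Input:** the dimension $d$, a bound $K$, and $n$ independent documents of length at least $2k$, where $k=\lceil K/d\rceil$.
>
> 1. Draw $d$ independent standard Gaussian score vectors, defining $x,y_2,\dots,y_d$.
> 2. Estimate the required moments of $P$ by averaging products of scores over documents.
> 3. Form the matrix polynomial $\widehat{CM}^{(k)}(s)$ using (P1).
>
> **Output:** the smallest positive root $\hat c$ of its determinant, or $\infty$ if no such root exists.

**Theorem 4.6.** *For every model of dimension $d$ with at most $K$ topics, and almost every choice of scores, $\hat c-c=O_P(n^{-1/2})$.*

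The estimator needs no rank threshold. Its guarantee holds even when the documents are too short to identify the topics.

## 5 Examples

The following are exact calculations; we report no simulations.

**Document lengths.** The table lists sufficient lengths for $K=20$, where the general bound $2K$ is 40. The last column is also necessary.

| $d$ | Concentration, any topics | Whole model, general position | Whole model, worst case |
|---|---|---|---|
| 1 | 40 | 40 | 40 |
| 2 | 20 | 20 | 37 |
| 5 | 8 | 8 | 31 |
| 10 | 4 | 4 | 21 |

**A case where the extra word is needed.** The length $N_\kappa$ is the known-concentration bound $\lceil(2K-1)/(\kappa-1)\rceil$ rounded up to an even number. This rounding cannot always be removed, even in high dimension.

Let $d\ge3$, and let $\mu_0$ have $d+1$ affinely independent topics in the interior of the simplex. Take its barycenter as the origin and set $\mu=\mu_0+\beta\delta_0$ with $\beta>0$. Here $K=d+2$ and $\kappa=d+1$, so three words suffice when $c$ is known.

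Put $\rho_n=(s)_n/(c)_n$. By Eq. (1), $L_s$ vanishes on linear forms and equals $\rho_nL_c$ on forms of degree $n=2,3$. Dilate $\mu_0$ by $t=\rho_3/\rho_2$, multiply its weights by $\rho_2/t^2$, and adjust the mass at the origin so that the total is $s$. For $s$ near $c$, this is a valid model with concentration $s$ and the same three-word law. Thus $\mu$ needs exactly $N_\kappa=4$ words.

## 6 Conclusion

The rank deficiency that reveals causal direction in linear non-Gaussian models also reveals the concentration of a Dirichlet admixture. A block form of the cumulant matrix does so from $2\lceil K/d\rceil$ words, which settles the worst-case document length for every $K$ and $d$. We do not claim that this length is optimal for the concentration alone, and Theorem 4.4 leaves a gap of one word. Closing these gaps and treating non-Dirichlet proportions are questions for future work.

## Appendix A: Positivity of the Cumulant Matrix

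In this appendix, topics may be arbitrary points of a real affine space, with repetitions allowed unless stated otherwise. Eq. (1), (P1) and (P2) remain valid.

Let $v=(\sqrt{W_1},\dots,\sqrt{W_J})$. For affine $y$, let $D_y=\mathrm{diag}(y(\theta_j))$, and let $A_y$ be its compression to $v^\perp$. Write $\dot L=\partial_sL_s|_{s=c}$. The connection between compressions and the Markov–Krein identity is classical [15].

**Lemma A.1.** *For every univariate polynomial $f$,*
$$\dot L(f(y))=\operatorname{tr}f(D_y)-\mathbb E\operatorname{tr}f(A_y).$$

*Proof.* Put $t_j=y(\theta_j)$, $T=y(P)$ and $a_j=1-zt_j$, with $z$ real and small. Write $W_j=\Gamma_j/\sum_i\Gamma_i$ for independent $\Gamma_j\sim\mathrm{Gamma}(\alpha_j,1)$. The sum is independent of $W$. For bounded $g$, rescaling each $\Gamma_j$ gives

$$\mathbb E\big[g(W)(1-zT)^{-c}\big]=\mathbb E\big[g(W)e^{z\sum_jt_j\Gamma_j}\big]=\Big(\prod_ja_j^{-\alpha_j}\Big)\mathbb Eg(\widetilde W),$$

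where $\widetilde W_j=(W_j/a_j)/\sum_i(W_i/a_i)$. Apply this with $g=1$ and with $g(W)=-\log\sum_ja_jW_j$, and divide. We obtain

$$\partial_s\log\mathbb E(1-zT)^{-s}\Big|_{s=c}=\mathbb E\log\sum_j\frac{W_j}{a_j}=\mathbb E\log\frac{\det(I-zA_y)}{\det(I-zD_y)}.$$

The last step is Cramer's rule for $v^{\mathsf T}(I-zD_y)^{-1}v$. Comparing coefficients of $z^n$ with Eq. (1) proves the claim for positive powers. For $f=1$, both sides equal 1. ∎

Set $y_0=1$. Every $q\in\mathcal Q_k$ has the form $q=\sum_ay_ab_a(x)$, where $a\in\{0,2,\dots,d\}$ and the $b_a$ are polynomials.

**Lemma A.2.** *Suppose that the topics span $\mathcal A$ and that the values $x(\theta_j)$ are distinct. If $q\in\mathcal Q_k$ is nonzero and vanishes on all topics, then $\dot L(q^2)<0$.*

*Proof.* The eigenvalues $\lambda_1<\dots<\lambda_{J-1}$ of $A_x$ are the zeros of $\sum_jW_j/(x(\theta_j)-\lambda)$. There is one in each gap between consecutive values $x(\theta_j)$. Any fixed number is such a zero with probability zero.

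Write all compressions in an orthonormal eigenbasis of $A_x$, and put $\xi_{il}(\tau)=\tau\lambda_i+(1-\tau)\lambda_l$. For a symmetric matrix $B$,

$$\frac{d^2}{d\varepsilon^2}\operatorname{tr}f(A_x+\varepsilon B)\Big|_{\varepsilon=0}=\sum_{i,l}B_{il}^2\int_0^1f''(\xi_{il}(\tau))\,d\tau,$$

as one checks on powers. Apply Lemma A.1 to $x+\varepsilon y$, differentiate twice, and polarize in $y$. For affine $y,y'$ and any polynomial $g$, this gives

$$\dot L\big(yy'g(x)\big)=\sum_j\big(yy'g(x)\big)(\theta_j)-\mathbb E\sum_{i,l}(A_y)_{il}(A_{y'})_{il}\int_0^1g(\xi_{il}(\tau))\,d\tau .$$

Sum over the terms of $q^2$. Since $q(\theta_j)=0$,

$$\dot L(q^2)=-\mathbb E\sum_{i,l}\int_0^1\Big(\sum_a(A_{y_a})_{il}\,b_a(\xi_{il}(\tau))\Big)^2d\tau\le0.\tag{3}$$

Suppose equality holds. Since $A_{y_0}=I$, almost surely $\sum_{a\ge2}(A_{y_a})_{il}b_a$ is the zero polynomial for all $i\ne l$.

Assume first that some $b_a$ with $a\ge2$ is nonzero. Taking the coefficient of a suitable power gives a nonzero combination $y$ of $y_2,\dots,y_d$ for which $A_y$ is diagonal. Thus $A_y$ commutes with $A_x$.

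Put $w_y=(D_y-y(P)I)v\in v^\perp$. Compressing the identity $D_xD_y=D_yD_x$ gives

$$A_xA_y+w_xw_y^{\mathsf T}=A_yA_x+w_yw_x^{\mathsf T}.$$

As $w_x\ne0$, it follows that $w_y=\gamma w_x$ for some $\gamma$. All entries of $v$ are positive, so $y-\gamma x$ is constant on the topics and hence on $\mathcal A$. This contradicts the choice of coordinates.

Therefore $q=b_0(x)$. The diagonal terms in Eq. (3) now give $b_0(\lambda_1)=0$ almost surely. Since the law of $\lambda_1$ has no atoms, $q=0$, a contradiction. ∎

The next lemma passes from $s=c$ to all smaller $s$. Its proof uses the $\beta$-corners chain in the scaling of [12], and shows that convexity is preserved along the chain.

**Lemma A.3.** *Fix the weights $\alpha_j$, a number $0<s\le c$, and a polynomial $f$ that is convex on a compact interval $I$. Let $\Lambda(t)$ be the value of $L_s(f)$ for the model on $\mathbb R$ with topics $t_1,\dots,t_J$. Then $\Lambda$ is convex on $I^J$.*

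*Proof.* For $0<h\le1$, put $n=\sum_j\lceil\alpha_j/h\rceil$ and $m=\lceil s/h\rceil\le n$. Let $t^{(n)}$ list each $t_j$ exactly $\lceil\alpha_j/h\rceil$ times.

Given $t^{(r)}\in\mathbb R^r$ with $r>m$, draw a fresh $W\sim\mathrm{Dir}(h,\dots,h)$. Let $t^{(r-1)}$ list the eigenvalues of the compression of $\mathrm{diag}(t^{(r)})$ to $(\sqrt W)^\perp$. All entries stay in $I$. Define

$$\Lambda_h(t)=\mathbb E\Big[h\sum_{i=1}^mf\big(t^{(m)}_i\big)\Big].$$

It suffices to show that $\Lambda_h$ is convex and that $\Lambda_h\to\Lambda$ pointwise as $h\to0$.

*Convexity.* Extend $f|_I$ to a convex function on $\mathbb R$. Davis's theorem [16] states that a convex, permutation-invariant function of the eigenvalues of a symmetric matrix is convex in the matrix.

For fixed $W$, the compression is linear in $t^{(r)}$. Hence, if $\psi$ is convex and permutation invariant, then $\mathbb E[\psi(t^{(r-1)})\mid t^{(r)}]$ is convex in $t^{(r)}$. It is also permutation invariant, because $W$ is exchangeable. Induction from $r=m$ to $r=n$ shows that $\Lambda_h$ is convex.

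*Convergence.* Let $\nu=\max(1,\deg f)$ and
$$z_r=\Big(h\sum_i\big(t_i^{(r)}\big)^p\Big)_{0\le p\le\nu}.$$
By (P1), there is a map $M$ that sends $(L_\sigma(x^p))_{0\le p\le\nu}$ to $(\mathbb EP^p)_{1\le p\le\nu}$, for every model on $\mathbb R$ and every $\sigma>0$. It is smooth where the zeroth coordinate is positive. Moreover, $z$ is a polynomial function of its zeroth coordinate and $M(z)$.

Condition on $t^{(r)}$, and consider the model with weight $h$ at each of its entries. Its curve $\ell(\sigma)=(L_\sigma(x^p))_p$ satisfies $\ell(hr)=z_r$, and $M$ is constant along it. Lemma A.1 gives

$$\mathbb E[z_{r-1}-z_r\mid t^{(r)}]=-h\,\ell'(hr).$$

Consequently $DM(z_r)(z_{r-1}-z_r)$ has conditional mean zero.

By Cauchy interlacing, the entries of $t^{(r-1)}$ can be paired with all but one entry of $t^{(r)}$, with total displacement at most the length of $I$. Hence $\|z_{r-1}-z_r\|\le Ch$. All $z_r$ lie in a fixed compact convex set on which the zeroth coordinate is at least $s$.

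Taylor's formula now writes $M(z_m)-M(z_n)$ as a sum of $O(1/h)$ martingale differences of size $O(h)$, plus a total remainder $O(h)$. Its $L^2$ norm is therefore $O(\sqrt h)$.

As $h\to0$, we have $hm\to s$, and $M(z_n)$ tends to the moment vector of the original model. Thus $z_m\to(L_s(x^p))_p$ in probability. Since $z_m$ is bounded, $\Lambda_h(t)\to\Lambda(t)$. ∎

**Lemma A.4.** *For every model on $\mathbb R^d$, every $0<s\le c$ and every $q\in\mathcal Q_k$, we have $L_s(q^2)\ge0$.*

*Proof.* Choose a compact interval $I$ containing all $x(\theta_j)$ in its interior. Let $g$ be a polynomial that is nonnegative on $I$, and choose $f$ with $f''=g$. For affine $y$, Lemma A.3 shows that $\varepsilon\mapsto L_s(f(x+\varepsilon y))$ is convex near zero. Hence $L_s(y^2g(x))\ge0$.

Let $B_{n,i}\ge0$ be the Bernstein basis polynomials on $I$, with nodes $\xi_{n,i}$. It follows that $L_s$ is nonnegative on

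$$\sum_{i=0}^nB_{n,i}(x)\Big(\sum_ab_a(\xi_{n,i})y_a\Big)^2.$$

Bernstein approximation converges uniformly and does not raise the degree of a polynomial. These polynomials therefore converge coefficientwise to $q^2$. ∎

Let $\mathcal R$ be the span of all products of two elements of $\mathcal Q_k$. Its monomials are

$$x^i\ \ (i\le2k),\qquad y_ax^i\ \ (i\le2k-1),\qquad y_ay_{a'}x^i\ \ (i\le2k-2),$$

with $a,a'\ge2$. This set is closed under taking divisors. Thus (P1) defines a functional $L_s^{\mathbf m}$ on $\mathcal R$ for any real vector $\mathbf m$ of putative moments of the nonconstant monomials. For fixed $s>0$, the map $\mathbf m\mapsto L_s^{\mathbf m}$ is a homeomorphism onto the functionals with value $s$ at 1.

Call a functional *positive definite* if it is positive on $q^2$ for every nonzero $q\in\mathcal Q_k$.

**Lemma A.5.** *If $L_b^{\mathbf m}$ is positive definite, then so is $L_s^{\mathbf m}$ for every $0<s\le b$.*

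*Proof.* We first represent $L_b^{\mathbf m}$ by a model. Write a nonnegative $f\in\mathcal R$ as $\mathbf y^{\mathsf T}F(x)\mathbf y$, where $\mathbf y=(1,y_2,\dots,y_d)^{\mathsf T}$ and $F$ is symmetric. By homogeneity and continuity, $F(x)$ is positive semidefinite for all real $x$.

Every univariate real matrix polynomial with this property factors as $F=H^{\mathsf T}H$, with $H$ a real, possibly rectangular, matrix polynomial [17]. The diagonal entries of $F$ show that the first column of $H$ has degree at most $k$ and the others have degree at most $k-1$. So $f$ is a sum of squares from $\mathcal Q_k$, and $L_b^{\mathbf m}(f)>0$ unless $f=0$.

Thus $L_b^{\mathbf m}$ is interior to the dual of the closed cone of nonnegative elements of $\mathcal R$. That dual is the closure of the convex cone generated by point evaluations. A finite-dimensional convex set and its closure have the same interior, so $L_b^{\mathbf m}$ is integration against a finitely supported positive measure of mass $b$.

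By (P1) and (P2), this measure is a model with moments $\mathbf m$. Lemma A.4 gives $L_s^{\mathbf m}(q^2)\ge0$.

The hypothesis is open in $\mathbf m$. The same inequality therefore holds for every functional near $L_s^{\mathbf m}$ with value $s$ at 1. If $L_s^{\mathbf m}(q^2)=0$ for a nonzero $q$, then $q^2$ is nonconstant, and some such nearby functional is negative on it. This is impossible. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 4.2

By Eq. (2), $CM^{(k)}(c)$ is positive semidefinite. Its kernel consists of the elements of $\mathcal Q_k$ that vanish on all topics, and it is nonzero because $dk+1>J$.

Split $q=q_0+q_1$ orthogonally, with $q_0$ in the kernel. Lemma A.2 and Taylor's formula give constants $a_0,a_1,C>0$ such that, for small $t>0$,

$$L_{c-t}(q^2)\ge a_1\|q_1\|^2+a_0t\|q_0\|^2-Ct\|q_1\|\|q\|-Ct^2\|q\|^2 .$$

They also give $L_{c+t}(q_0^2)\le(-a_0t+Ct^2)\|q_0\|^2$. Hence there are $a>0$ and $t_0\in(0,c)$ with

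$$\lambda_{\min}\big(CM^{(k)}(c-t)\big)\ge at,\qquad\lambda_{\min}\big(CM^{(k)}(c+t)\big)\le-at\qquad(0<t\le t_0).\tag{4}$$

Lemma A.5 extends positive definiteness to all of $(0,c)$. It also excludes positive definiteness at any $s\ge c$, since the matrix is singular at $c$. Both claims follow. ∎

### B.2 Proof of Corollary 4.3

Suppose the laws agree. Then the two models have the same affine hull. Choose $x$ to separate the topics of each, and take $k=\lceil K/d\rceil$. Their cumulant matrices agree for every $s$, so Theorem 4.2 gives $c=c'$. By (P1) and (P2), the two measures have equal moments up to order $N$.

Conversely, equal moments include equal total masses. The same two properties then give equal laws. ∎

### B.3 Proof of Theorem 4.4

1) Put $N=N_\kappa\ge4$. Since $\kappa-1\le d$, Corollary 4.3 shows that any competing model has the same tensor $\sum_j\alpha_j\theta_j^{\otimes N}$.

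We use the theorem of Sidiropoulos and Bro [18]. A sum of $K$ rank-one tensors of order $N\ge3$ has no other decomposition into at most $K$ such terms if the Kruskal ranks of its $N$ factor matrices sum to at least $2K+N-1$. Here the Kruskal rank is the largest number such that any set of that many columns is independent.

The condition holds because $N(\kappa-1)\ge2K$. Topics are probability vectors, so the rank-one terms determine both the topics and their weights.

2) We use the following fact, whose Jacobian is a confluent Vandermonde matrix with rescaled columns.

**(V)** The map from $J$ distinct real nodes and $J$ positive weights to the moments of orders $0,\dots,2J-1$ is a local diffeomorphism.

Put $d=\kappa-1$. Place $K$ topics in the interior of the simplex, on an injective affine image of the curve $(t,t^2,\dots,t^d)$. Any $\kappa$ of them are linearly independent. By (V), there is a different nearby model on the curve with the same moments in $t$ up to order $2K-2$.

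A polynomial of degree at most $N_\kappa-2$ restricts to a polynomial in $t$ of degree at most $d(N_\kappa-2)\le2K-2$. The two models therefore have the same $(N_\kappa-2)$-word law. ∎

### B.4 Proof of Theorem 4.5

Put $r=K-d\ge1$. Suppose $\mu$ has dimension $d$, both $\mu$ and $\mu'$ have at most $K$ topics, and their $N^*(K,d)$-word laws agree. They have the same affine hull.

*Step 1: the concentrations agree.* For $d=1$, this is Corollary 4.3. For $d,r\ge2$, we have $dr\ge d+r=K$. Then $2\lceil K/d\rceil\le2r$, and the corollary again applies.

The remaining case is $d\ge2$ and $r=1$, where both models have $d+1$ affinely independent topics. It is treated in [7], and we include a short proof.

Choose coordinates in which $P$ has mean zero and identity covariance, and put $S_{ijl}=\mathbb E[P_iP_jP_l]$. Let $e_i$ be the $i$-th coordinate function divided by $\sqrt{c+1}$. By Eq. (1) and (P2), the functions $1,e_1,\dots,e_d$ form an orthonormal basis of $L^2(\mu/c)$, and

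$$\langle e_ie_j,e_l\rangle=\tau S_{ijl},\qquad\tau=\frac{c+2}{2\sqrt{c+1}}.$$

Parseval's identity applied to $\langle e_1e_2,e_1e_2\rangle=\langle e_1^2,e_2^2\rangle$ yields

$$\tau^2\sum_l\big(S_{12l}^2-S_{11l}S_{22l}\big)=1.$$

Three words thus determine $\tau$, which is strictly increasing in $c>0$.

*Step 2: the measures agree.* By Step 1, (P1) and (P2), the moments of $\mu$ and $\mu'$ agree up to order $2r+1$. We use the multiplication operators familiar from truncated moment problems [19].

In either model, extend a given topic $\theta$ to an affine basis consisting of topics. The barycentric coordinate of $\theta$ vanishes at $d$ other topics, and at most $r-1$ topics remain. For each of these, multiply by an affine function that vanishes there but not at $\theta$. The product has degree at most $r$ and is nonzero at no topic except $\theta$.

Polynomials of degree at most $r$ therefore restrict onto both $L^2(\mu)$ and $L^2(\mu')$. Their inner products agree, so $p|_\mu\mapsto p|_{\mu'}$ is a well-defined unitary map that preserves 1. It intertwines multiplication by every affine $y$, since the integrals of $ypq$ agree. Thus all moments agree, and $\mu=\mu'$.

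*Step 3: shorter documents do not suffice.* For $d=1$, take $K$ collinear topics in the interior of the simplex. For $s\ne c$ near $c$, fact (V) gives a nearby $K$-topic measure with moments $L_s(x^p)$, $0\le p\le2K-1$. It has concentration $s$ and, by (P1) and (P2), the same $(2K-1)$-word law.

For any $d$, place $r+1$ topics on a line and add $d-1$ topics to reach dimension $d$, all in the interior of the simplex. By (V), we can change the measure on the line while preserving its moments up to order $2r$. This gives a different model with the same concentration and the same $2r$-word law. ∎

### B.5 Proof of Theorem 4.6

Almost every choice of scores gives coordinates on $\mathcal A$ in which $x$ separates the topics. Fix such a choice. The estimated moments are averages of bounded variables, so

$$\delta=\max_{|s-c|\le t_0}\big\|\widehat{CM}^{(k)}(s)-CM^{(k)}(s)\big\|=O_P(n^{-1/2}).$$

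With probability tending to one, $\delta<at_0$. On this event, take any $t\in(\delta/a,t_0]$. By Eq. (4), the estimated matrix is positive definite at $c-t$ and has a negative eigenvalue at $c+t$.

Lemma A.5 applies to arbitrary moment vectors, so the estimated matrix is positive definite on all of $(0,c-t]$. Its determinant therefore has its smallest positive root in $(c-t,c+t)$. Letting $t$ decrease to $\delta/a$ gives $|\hat c-c|\le\delta/a$. ∎
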